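\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\p}{\mathbf{p}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}

\title[Sparse random circulant matrices]{Oscillatory sums, short sums of roots of unity, and the smallest singular value of sparse random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

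\begin{document}

\begin{abstract}
We study the smallest singular value $s_n$ of a uniformly random $n\times n$ circulant matrix with entries in $\{0,1\}$ and $d\le n/2$ ones in each row. If $d\to\infty$, however slowly, then $ns_n/\sqrt{d(n-d)}$ converges to the Rayleigh distribution, with no arithmetic assumption on $n$. If $n$ is prime and $d\ge3$ is fixed, then $s_n$ has order $n^{-1/2}$ in probability, with one exception: for $d=4$ its order is
\[(n\log n)^{-1/2}.\]
Hence, for prime $n$, the bound $s_n\ge n^{-1/2}(\log n)^{-\gamma}$ given by Barrera and Manrique for dense matrices holds with high probability, uniformly in $3\le d\le n/2$, if and only if $\gamma>1/2$.
\end{abstract}
\maketitle

\section{Introduction}

An old question in Number Theory asks how small a non-zero sum of $d$ roots of unity of order dividing $n$ can be. It was popularized by Myerson \cite{My}, and it is difficult already for $d=5$, see \cite{Ba,KL}. Here we consider a random form of this question. Let $\omega=e^{2\pi i/n}$, let $S$ be a uniformly random subset of $\Z_n=\Z/n\Z$ with $d$ elements, and put
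\begin{equation}\label{eig}
\lambda_k=\sum_{j\in S}\omega^{kj},\qquad k\in\Z_n .
\end{equation}
These numbers are the eigenvalues of the circulant matrix $\Cc_{n,d}$ whose first row is the indicator of $S$. This matrix is normal, so its smallest singular value is $s_n(\Cc_{n,d})=\min_{k\ne0}|\lambda_k|$. Replacing $S$ by its complement does not change this minimum, and so we take $d\le n/2$.

\subsection{Random circulant matrices}
Let $\Cc_n$ be a circulant matrix whose first row consists of iid copies of a fixed random variable $\xi$. Meckes \cite{Me} studied the Gaussian case and the singularity probability for random signs. Barrera and Manrique \cite[Corollary~2.5 and Theorem~2.6]{BM} gave two lower bounds for $s_n(\Cc_n)$. If $\xi$ is centered, non-degenerate and has a moment generating function near zero, then for fixed $t\ge1$
\begin{equation}\label{BM1}
\PP\big(s_n(\Cc_n)\le tn^{-1/2}(\log n)^{-\gamma}\big)=O\big((\log n)^{1/2-\gamma}\big),\qquad \gamma>1/2 .
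\end{equation}
If one only assumes that, for some $q\in(0,1)$ and $M>0$,
\begin{equation}\label{H}\tag{H}
\sup_{u\in\R}\PP(|\xi-u|\le1)\le1-q\quad\text{and}\quad\PP(|\xi|>M)\le q/2,
\end{equation}
then
\begin{equation}\label{BM2}
\PP\big(s_n(\Cc_n)\le n^{-\rho}\big)=O(n^{-2\rho}),\qquad 0<\rho<1/4 .
\end{equation}
The same authors \cite{BM2} later proved a Rayleigh limit law for $s_n(\Cc_n)$ under a Lyapunov moment condition. A quantitative comparison with the Gaussian case, under a third moment assumption, is studied in \cite{De}. In all these results the law of $\xi$ is fixed, so the matrix is dense.

We ask how far \eqref{BM1} and \eqref{BM2} extend when the amount of randomness, measured by $q$, tends to zero. The basic example for \eqref{H} is three times a Bernoulli$(q)$ variable with $q\le1/2$. After rescaling and conditioning on the number of non-zero entries, this is the model $\Cc_{n,d}$.

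\subsection{Sparse circulant matrices}
For fixed $d$, Beker \cite{Be} found the limiting spectral distribution of $\Cc_{n,d}$ and, under further assumptions, the growth rate of its determinant. Marklof and Str\"ombergsson \cite{MS} used random lattices to study the diameter of the associated graph. To our knowledge, the order of $s_n(\Cc_{n,d})$ had not been determined for bounded or slowly growing $d$.

We show that the Rayleigh law holds as soon as $d\to\infty$. For Bernoulli$(q)$ entries with $q\le 1/2$ and $nq\to\infty$, it follows that the probability in \eqref{BM2} tends to zero exactly when $qn^{2\rho}\to\infty$. For prime $n$ and each fixed $d\ge3$ we prove matching upper and lower bounds. They show that \eqref{BM1} remains true along the primes, uniformly down to three ones per row. They also show that the range $\gamma>1/2$ in this uniform statement is optimal, and that the only obstruction is the case of four ones.

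The limit law needs a local limit theorem at scale about $n^{-1/2}$ for a sum which may have only $\log\log\log n$ terms. Each term must therefore contribute a power decay to the characteristic function. We obtain this from an inequality for oscillatory sums, Theorem~\ref{thmA}. The use of characteristic functions and finite differences for small values of dense random polynomials goes back to Konyagin and Schlag \cite{KS} and to Cook and Nguyen \cite{CN}.

For fixed $d$, the lower bound on $s_n$ is a routine union bound. Its logarithm for $d=4$ reflects a known singularity of the four-step planar random walk \cite{BSWZ}. The main point is to show that eigenvalues this small do occur. We use a second moment computation in the spirit of Rogers' formula for random lattices \cite{Ro}.

Section~\ref{sec2} contains the statements and their consequences. The oscillatory inequality is proved in Section~\ref{sec3}, the Rayleigh law in Section~\ref{sec4}, and the bounds for fixed $d$ in Section~\ref{sec5}. Two auxiliary lemmas are proved in the appendix.

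\section{Main results}\label{sec2}

\subsection{Oscillatory sums}
We write $\E_j$ and $\PP_j$ for the average and the proportion over $j\in\Z_n$, and $\ord(k)$ for the additive order of $k\in\Z_n$. The \emph{frequencies} of a function $\psi(j)=\sum_{k\in\Z_n}b_k\omega^{kj}$ are the $k$ with $b_k\ne0$. We put
\[
\|\psi\|:=\max_k|b_k|\qquad\text{and, for real }\psi,\qquad \Ec(\psi):=\big|\E_je^{i\psi(j)}\big| .
\]

\begin{theorem}[Power decay for phases with few frequencies]\label{thmA}
For every integer $r\ge1$ and every $A\ge1$ there are $c_0\in(0,1]$ and $\kappa>0$ such that the following holds for all $n$. Let $\psi:\Z_n\to\R$ have at most $r$ frequencies, none of which satisfies $2k=0$. Assume that
\begin{equation}\label{sep}
\min(|b_k|,|b_{k'}|)\le c_0\ord(k-k')^A\quad\text{for all frequencies }k\ne k'.
\end{equation}
Then $\Ec(\psi)\le(1+\|\psi\|^2)^{-\kappa}$.
\end{theorem}

For prime $n$, condition \eqref{sep} says only that $\|\psi\|\le c_0n^A$. No Diophantine condition is placed on the frequencies.

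\subsection{A growing number of ones}
Put $\sigma_{n,d}:=\sqrt{d(n-d)}/n$.

\begin{theorem}[Rayleigh law]\label{thmB}
\leavevmode
\begin{enumerate}
\item[(i)] Let $d=d_n\le n/2$ tend to infinity. Then for every $x>0$
\[
\PP\big(s_n(\Cc_{n,d})\le x\sigma_{n,d}\big)\longrightarrow1-e^{-x^2/2}.
\]
\item[(ii)] For all $A,\eta>0$ there is $d_0$ such that, for every prime $n$, every $d_0\le d\le n/2$ and every $x\ge n^{-A}$,
\[
1-\eta\le\frac{\PP\big(s_n(\Cc_{n,d})\le x\sigma_{n,d}\big)}{1-e^{-x^2/2}}\le1+\eta .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{corB}
Let $\Cc_n$ be generated by iid Bernoulli$(q)$ variables, where $q=q_n\le1/2$ and $nq\to\infty$. Then $\PP(s_n(\Cc_n)\le x\sqrt{q(1-q)})\to1-e^{-x^2/2}$ for every $x>0$. In particular, for $\rho>0$,
\[
\PP\big(s_n(\Cc_n)\le n^{-\rho}\big)\to0\quad\text{if and only if}\quad qn^{2\rho}\to\infty .
\]
If $q$ is fixed and $n$ runs through the primes, this probability is asymptotic to $n^{-2\rho}/(2q(1-q))$.
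\end{corollary}

\begin{proof}
Given the number $d$ of ones, $\Cc_n$ has the law of $\Cc_{n,d}$. In probability, $\min(d,n-d)\to\infty$ and $\sigma_{n,d}^2/(q(1-q))\to1$, so part (i) gives the first two assertions. For fixed $q$ we have $|d/n-q|\le n^{-1/3}$ outside an event of probability at most $2\exp(-2n^{1/3})$, and part (ii) gives the last one.
\end{proof}

Thus the exponent $2\rho$ in \eqref{BM2} cannot be increased, and the implicit constant is at least of order $1/q$.

\subsection{A bounded number of ones}

\begin{theorem}\label{thmC}
Fix $d\ge3$. Let $a_n=n^{-1/2}$ if $d\ne4$, and $a_n=(n\log n)^{-1/2}$ if $d=4$. There is $C=C(d)$ such that, for all sufficiently large primes $n$ and all $n^{-1/100}\le x\le n^{1/100}$,
\[
\frac{x^2}{C+x^2}\le\PP\big(s_n(\Cc_{n,d})\le xa_n\big)\le Cx^2 .
\]
In particular, $s_n(\Cc_{n,d})/a_n$ and its reciprocal are bounded in probability along the primes.
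\end{theorem}

\begin{corollary}\label{corC}
Fix $t>0$ and $\gamma\in\R$. For prime $n$ let
\[
P_n:=\max_{3\le d\le n/2}\PP\big(s_n(\Cc_{n,d})\le tn^{-1/2}(\log n)^{-\gamma}\big).
\]
If $\gamma\ge1/2$, then $P_n\asymp(\log n)^{1-2\gamma}$ as $n\to\infty$. If $\gamma<1/2$, then $P_n\to1$. If $d=4$ is left out of the maximum, then $P_n=O((\log n)^{-2\gamma})$.
\end{corollary}

\begin{proof}
Take $d_0$ from Theorem~\ref{thmB}(ii) with $A=\eta=1$. Uniformly in $d\ge d_0$, the probability is $O((\log n)^{-2\gamma})$. Theorem~\ref{thmC} gives the same bound for the finitely many remaining $d\ne4$. For $d=4$, apply Theorem~\ref{thmC} with $x=t(\log n)^{1/2-\gamma}$.
\end{proof}

\begin{remark}\rm
The condition $d\ge3$ is necessary, since $s_n(\Cc_{n,2})=2\sin(\pi/(2n))$ for odd primes $n$. Theorem~\ref{thmB}(ii) and Theorem~\ref{thmC} need some arithmetic hypothesis: if $n$ and $d$ are even, then $\lambda_{n/2}=0$ with probability of order $d^{-1/2}$. We do not claim a limit law for fixed $d$.
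\end{remark}

\section{Proof of Theorem~\ref{thmA}. Power decay of oscillatory sums}\label{sec3}

In this section, constants depend only on $r$ and $A$. Let $\langle k\rangle$ be the distance from $k/n$ to $\Z$. We use repeatedly that
\begin{equation}\label{basic}
4\langle k\rangle\le|\omega^k-1|\le2\pi\langle k\rangle,\qquad \PP_h\big(\langle kh\rangle<u\big)\le2u+\frac1{\ord(k)} .
\end{equation}
The first lemma is a crude discrete version of the Tur\'an--Nazarov inequality \cite{Na}. It is proved in the appendix.

\begin{lemma}\label{small}
Let $g:\Z_n\to\C$ be non-zero with at most $r$ frequencies. Assume that the difference of any two distinct frequencies has order at least $m$. Then
\[
\PP_j\big(|g(j)|\le\eta\|g\|\big)\le C(\eta+1/m)^c\quad\text{for all }\eta>0,
\]
where $C,c>0$ depend only on $r$.
\end{lemma}

\begin{lemma}\label{bohr}
Let $k_*\in K\subset\Z_n$ with $|K|\le r$, and let $Q\ge2$ be an integer with $2Q^r<\ord(k_*)$. Then there is $h\in\Z_n$ such that $\langle kh\rangle\le1/Q$ for all $k\in K$ and $\langle k_*h\rangle\ge Q^{-r}/4$.
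\end{lemma}

\begin{proof}
Cut $(\R/\Z)^K$ into cubes of side $1/Q$. One cube contains $(kh/n)_{k\in K}$ for at least $nQ^{-r}$ values of $h$. Taking differences, the first condition holds for a proportion at least $Q^{-r}$ of all $h$. By \eqref{basic}, the second one fails for a proportion less than $Q^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
Put $T=\|\psi\|$. We may assume $T>0$. We always apply Lemma~\ref{bohr} to the set of frequencies, with $k_*$ the frequency of a largest coefficient. Since $b_{-k}=\overline{b_k}$, condition \eqref{sep} for the pair $\pm k_*$ gives
\begin{equation}\label{ordstar}
\ord(k_*)\ge\ord(2k_*)\ge(T/c_0)^{1/A}.
\end{equation}
In Cases 1 and 2 we only use $c_0\le1$.

\medskip
\noindent\textbf{Case 1. $T$ is large and all frequencies have order at least $T^{2r}$.}
Suppose first that all non-zero coefficients have modulus at least $R$, where $1\le R\le T$. We claim that, for some $c_1\in(0,1)$,
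\begin{equation}\label{twist}
\big|\E_je^{i\psi(j)}\omega^{lj}\big|\le CR^{-c_1}\quad\text{for every }l\in\Z_n .
\end{equation}
Take $h$ from Lemma~\ref{bohr} with $Q=\lceil2\pi rT\rceil$. For each frequency write $kh/n\equiv\beta_k\pmod1$ with $|\beta_k|\le1/Q$, and set
\[
\tau=\max_k|b_k\beta_k|>0,\qquad g(j)=2\pi i\sum_k\beta_kb_k\omega^{kj},\qquad L=\lceil R^{1/3}/\tau\rceil .
\]
The function $g$ is real and $|g|\le1$. Since $\sum_k|b_k|\beta_k^2\le r\tau^2/R$, Taylor's formula gives
\[
\psi(j+sh)=\psi(j)+sg(j)+O(R^{-1/3}),\qquad0\le s<L .
\]
Write $\omega^{lh}=e^{i\theta}$ with $|\theta|\le\pi$. Replace $j$ by $j+sh$, average over $s$ and sum the geometric series. As $|g+\theta|\le\pi+1$, we get
\[
\big|\E_je^{i\psi(j)}\omega^{lj}\big|\le\E_j\min\Big(1,\frac{C}{L|g(j)+\theta|}\Big)+CR^{-1/3}.
\]
The function $g+\theta$ has at most $r+1$ frequencies, and $\|g+\theta\|\ge\tau$. By \eqref{sep} and the assumption of this case, the differences of its frequencies have order at least $R^{1/A}$. By Lemma~\ref{small}, we have $|g+\theta|>R^{-1/6}\tau$ outside a set of proportion $CR^{-c}$. At such points $L|g+\theta|\ge R^{1/6}$, and \eqref{twist} follows.

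For general coefficients put $\eta=c_1/(2r)$. At most $r-1$ non-zero coefficients have modulus less than $T$. Hence one of the intervals $[T^{\eta^{\nu+1}},T^{\eta^\nu})$, $0\le\nu<r$, contains no $|b_k|$. Call it $[R^\eta,R)$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ collects the coefficients of modulus at least $R$. Then \eqref{twist} applies to $\psi_1$.

For real $b$, the absolute values of the Fourier coefficients of $y\mapsto e^{2ib\cos y}$ have sum at most $C(1+|b|)$. This follows from the Cauchy--Schwarz inequality and Parseval's identity for the derivative. Multiplying these expansions over the pairs $\pm k$ gives $e^{i\psi_2(j)}=\sum_lu_l\omega^{lj}$ with $\sum_l|u_l|\le CR^{r\eta}$. Therefore
\[
\Ec(\psi)\le CR^{-c_1/2}\le CT^{-c}.
\]

\noindent\textbf{Case 2. $T$ is large.}
We reduce to Case 1 by Weyl--van der Corput differencing. Let $Q\ge40$ satisfy $2Q^r<\ord(k_*)$, take $h$ from Lemma~\ref{bohr}, and put $L=\lfloor\sqrt Q\rfloor$. Average over the shifts $sh$, $0\le s<L$, and apply the Cauchy--Schwarz inequality. This gives $1\le s<L$ such that $\psi'(j)=\psi(j+sh)-\psi(j)$ satisfies
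\begin{equation}\label{vdc}
\Ec(\psi)^2\le1/L+\Ec(\psi').
\end{equation}
The coefficients of $\psi'$ are $b_k(\omega^{ksh}-1)$. By \eqref{basic}, no coefficient has grown in modulus, so \eqref{sep} persists, and
\[
Q^{-r}\|\psi\|\le\|\psi'\|\le2\pi Q^{-1/2}\|\psi\| .
\]
Each frequency $k$ of $\psi'$ satisfies $0<\langle kh\rangle\le1/Q$, and hence $\ord(k)\ge Q$.

Perform this step once with $Q_0=\lfloor T^{1/(2rA)}\rfloor$, as \eqref{ordstar} allows. The new function has norm at least $T^{1/2}$, and all its frequencies have order at least $Q_0$. Now repeat the step with $Q=\lfloor Q_0^{1/(4r^2)}\rfloor$ until the norm is at most $Q_0^{1/(2r)}$ for the first time. It is then at least $Q_0^{1/(4r)}$. Each step divides the norm by at least a fixed positive power of $T$, so the number of steps is bounded. Case 1 applies to the last function. Going back through \eqref{vdc}, we find $T_0\ge2$ and $c>0$, independent of $c_0$, such that
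\[
\Ec(\psi)\le T^{-c}\quad\text{for }T\ge T_0 .
\]

\noindent\textbf{Case 3. $T\le T_0$.}
If $T\le1/(2r)$, then $|\psi|\le1/2$, and Parseval's identity gives
\[
1-\Ec(\psi)^2=\E_j\E_{j'}\big(1-\cos(\psi(j)-\psi(j'))\big)\ge cT^2 .
\]
Otherwise take $Q=\lceil2\pi rT_0\rceil$. We choose $c_0$ so small that $(2rc_0)^{-1/A}>2Q^r$. By \eqref{ordstar}, Lemma~\ref{bohr} applies. The function $\psi'(j)=\psi(j+h)-\psi(j)$ then satisfies $|\psi'|\le1$ and $\|\psi'\|\ge Q^{-r}T$. Thus
\[
4\big(1-\Ec(\psi)^2\big)\ge\E_j\big|e^{i\psi(j+h)}-e^{i\psi(j)}\big|^2\ge c\,\E_j\psi'(j)^2\ge c'T^2 .
\]
Cases 2 and 3 give the theorem for a sufficiently small $\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thmB}. The Rayleigh law for a growing number of ones}\label{sec4}

Put $q=d/n\le1/2$ and $D=nq(1-q)$. Then $d/2\le D\le d$ and $\sigma_{n,d}=\sqrt{D/n}$. We use two classical facts.

The first is the central limit theorem for sampling without replacement \cite{ER}. Suppose that $D\to\infty$ and that the real numbers $(u_j)_{j\in\Z_n}$ are bounded uniformly in $n$, with $\E_ju_j=0$ and $\E_ju_j^2=v$ fixed. Then $D^{-1/2}\sum_{j\in S}u_j$ converges in law to $N(0,v)$.

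The second is Esseen's inequality \cite[Lemma~7.17]{TV}, with rescaled coordinates. If a random vector $Z\in\C^r=\R^{2r}$ has characteristic function $\Phi$, then
\begin{equation}\label{esseen}
\PP\big(|Z_l|\le\delta_l\text{ for all }l\big)\le C_r\prod_{l=1}^r\delta_l^2\int_{\{|t_l|\le1/\delta_l\ \forall l\}}|\Phi(t)|\,dt .
\end{equation}

\subsection{The characteristic function}

\begin{lemma}\label{sample}
There are absolute constants $C,c>0$ such that, for every $B>0$, all $d_0(B)\le d\le n/2$ and every $\psi:\Z_n\to\R$,
\[
\Big|\E\prod_{j\in S}e^{i\psi(j)}\Big|\le C\,\Ec(\psi)^{cd}+n^{-B}.
\]
\end{lemma}

\begin{proof}
Call the left side $I$ and write $\Ec=\Ec(\psi)$. Then $\binom ndI$ is the modulus of the coefficient of $z^d$ in $\prod_j(1+ze^{i\psi(j)})$. Cauchy's formula on $|z|=v$ and the inequality between arithmetic and geometric means give
\[
\binom ndI\le\frac{v^{-d}}{2\pi}\int_{-\pi}^\pi(1+v^2+2v\Ec\cos\theta)^{n/2}\,d\theta .
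\]
Take $v=q/(1-q)$. Stirling's formula gives $\binom ndq^d(1-q)^{n-d}\ge cD^{-1/2}$. Also $1-\Ec\cos\theta\ge\frac12(1-\Ec)+\frac14(1-\cos\theta)$. Hence
\[
I\le C\sqrt D\int_{-\pi}^\pi e^{-D(1-\Ec\cos\theta)}\,d\theta\le Ce^{-D(1-\Ec)/2}.
\]
This is at most $C\Ec^{cd}$ if $\Ec\ge1/25$. It is at most $n^{-B}$ if $\Ec<1/25$, $d\ge\sqrt n$ and $d_0$ is large.

In the remaining case take $v=q/\max(\Ec,\sqrt q)$. The integrand is at most $(1+3q)^{n/2}\le5^d$, and $\binom nd\ge q^{-d}$. So
\[
I\le\big(5\max(\Ec,\sqrt q)\big)^d\le\Ec^{d/2}+(5n^{-1/4})^d,
\]
and the last term is at most $n^{-B}$ if $d_0$ is large.
\end{proof}

Fix $r\ge1$. For distinct integers $k_1,\dots,k_r\in[1,n/2)$ let $Z=D^{-1/2}(\lambda_{k_1},\dots,\lambda_{k_r})$, and let $\Phi$ be its characteristic function. Define $m_l$ as the smallest order among the elements
\[
2k_l,\qquad k_l+k_\nu,\qquad k_l-k_\nu\qquad(\nu<l).
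\]

\begin{lemma}\label{decay}
For every $A\ge1$ there are $c_0,C,d_0>0$, depending only on $r$ and $A$, such that for $d_0\le d\le n/2$
\[
|\Phi(t)|\le C(1+|t|)^{-2r-1}\quad\text{whenever }|t_l|\le c_0\sqrt D\,m_l^A\text{ for all }l .
\]
\end{lemma}

\begin{proof}
We have $\Phi(t)=\E\prod_{j\in S}e^{i\psi(j)}$ with $\psi(j)=D^{-1/2}\sum_l\operatorname{Re}(\overline{t_l}\,\omega^{k_lj})$. The $2r$ elements $\pm k_l$ are distinct, and the corresponding coefficients have modulus $|t_l|/(2\sqrt D)$. For a pair of distinct frequencies $\pm k_\nu,\pm k_l$ with $\nu\le l$, the bound on $|t_l|$ gives \eqref{sep}. By Theorem~\ref{thmA} and Lemma~\ref{sample},
\[
|\Phi(t)|\le C\Big(1+\frac{|t|^2}{4rd}\Big)^{-c\kappa d}+n^{-B}.
\]
If $c\kappa d\ge r+1$, Bernoulli's inequality bounds the first term by $C(1+c'|t|^2)^{-r-1}$. Since $|t|\le\sqrt r\,n^{A+1}$, the choice $B=(2r+1)(A+1)$ takes care of the second term.
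\end{proof}

\subsection{Small ball probabilities}
Write $p_\delta(k_1,\dots,k_r)=\PP(|Z_l|\le\delta\text{ for all }l)$. Apply Lemma~\ref{decay} with $A=2$, and \eqref{esseen} with $\delta_l=\max(\delta,(c_0\sqrt Dm_l^2)^{-1})$. For large $d$ and all tuples this gives
\begin{equation}\label{upper}
p_\delta(k_1,\dots,k_r)\le C\prod_{l=1}^r\big(\delta^2+D^{-1}m_l^{-4}\big).
\end{equation}
Call a tuple \emph{good} if $m_l\ge n^{1/4}$ for all $l$.

\begin{lemma}\label{llt}
Fix $r$ and $B>0$. If $d\to\infty$, $\delta\to0$ and $\delta\ge n^{-B}$, then $p_\delta(k_1,\dots,k_r)=(1+o(1))\delta^{2r}$ uniformly over good tuples.
\end{lemma}

\begin{proof}
It suffices to consider an arbitrary sequence of good tuples. The central limit theorem gives $\Phi(t)\to e^{-|t|^2/4}$ for each $t$. Let $f$ be smooth with compact support in $\R^{2r}$, and put $\tilde f(t)=\int f(z)e^{-it\cdot z}dz$. Fourier inversion gives
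\[
\delta^{-2r}\,\E f(Z/\delta)=(2\pi)^{-2r}\int\tilde f(\delta t)\Phi(t)\,dt .
\]
The region $|t|>n^{B+1}$ contributes at most $n^{2rB}\int_{|u|>n}|\tilde f(u)|\,du=o(1)$. On the remaining region, Lemma~\ref{decay} with $A=4(B+2)$ provides an integrable majorant. By dominated convergence the right side tends to $\pi^{-r}\int f$. Finally, approximate the indicator of the unit polydisc, whose volume is $\pi^r$, from above and from below.
\end{proof}

\subsection{Counting small eigenvalues}
Let $\delta=x/\sqrt n$, and let $N$ be the number of integers $k\in[1,n/2)$ with $|\lambda_k|\le\delta\sqrt D=x\sigma_{n,d}$. Its factorial moment $\E(N)_r$ is the sum of $p_\delta$ over ordered tuples of distinct indices.

\begin{proof}[Proof of part (i)]
At most $m$ elements of $\Z_n$ have order $m$. Thus, given $k_1,\dots,k_{l-1}$, at most $2rm$ values of $k_l$ have $m_l=m$. Consequently all but $O(n^{r-1/2})$ tuples are good. By Lemma~\ref{llt}, the good tuples contribute $(x^2/2)^r+o(1)$ to $\E(N)_r$. The same count shows that, uniformly in $k_1,\dots,k_{l-1}$,
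\[
\sum_{k_l}\big(\delta^2+D^{-1}m_l^{-4}\big)=O(1),\qquad
\sum_{k_l:\ m_l<n^{1/4}}\big(\delta^2+D^{-1}m_l^{-4}\big)=O(n^{-1/2}+D^{-1}).
\]
Summing \eqref{upper} successively over $k_r,\dots,k_1$, we see that the other tuples contribute $o(1)$. By the method of moments, $N$ converges to a Poisson variable with mean $x^2/2$.

Since $\lambda_{-k}=\overline{\lambda_k}$, only $\lambda_{n/2}$ for even $n$ remains. The central limit theorem with $u_j=(-1)^j$ gives $\PP(|\lambda_{n/2}|\le\delta\sqrt D)\to0$.
\end{proof}

\begin{proof}[Proof of part (ii)]
If the statement fails, there is a sequence of counterexamples with $d\to\infty$ and $x\to x_0\in[0,\infty]$. If $x_0>0$, this contradicts part (i) and monotonicity in $x$. Let $x_0=0$. Since $n$ is an odd prime, every tuple is good. Lemma~\ref{llt} gives $\E N\sim x^2/2$ and $\E(N)_2=O(x^4)$. From $\E N-\E(N)_2\le\PP(N\ge1)\le\E N$ we get $\PP(N\ge1)\sim x^2/2\sim1-e^{-x^2/2}$, again a contradiction.
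\end{proof}

\section{Proof of Theorem~\ref{thmC}. Small eigenvalues for a bounded number of ones}\label{sec5}

In this section $n$ is a large prime and constants may depend on $d$. Write $\T=\R/\Z$ and $e(y)=e^{2\pi iy}$. Fourier transforms are taken with the kernel $e(-\m\cdot y)$.

Let $U_1,\dots,U_d$ be independent and uniform on $\Z_n$. They are distinct with probability $1-O(1/n)$, and on this event they form a uniform $d$-element set. In the stated range of $x$, an error $O(1/n)$ is absorbed by doubling $C$. So we may work with
\[
\lambda_k=\sum_{\nu=1}^de(kU_\nu/n),\qquad s_n=\min_{k\ne0}|\lambda_k| .
\]
It suffices to prove that, for $n^{-0.52}\le\varepsilon\le n^{-0.48}$,
\begin{equation}\label{goal}
\PP(s_n\le\varepsilon)\le C(\varepsilon/a_n)^2\qquad\text{and}\qquad\PP(s_n\le50\varepsilon)\ge\frac1{1+C(a_n/\varepsilon)^2}.
\end{equation}

\subsection{The first moment}
Let $X_d$ be a sum of $d$ independent uniform points of the unit circle. For $k\ne0$, add independent uniform variables on $[0,1/n]$ to the numbers $kU_\nu/n$. This turns $\lambda_k$ into a copy of $X_d$ and moves it by at most $2\pi d/n\le\varepsilon$. Hence $\PP(s_n\le\varepsilon)\le n\PP(|X_d|\le2\varepsilon)$.

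The characteristic function of $X_d$ is $J_0(|t|)^d$, and the Bessel function satisfies $|J_0(u)|\le C(1+u)^{-1/2}$. By \eqref{esseen}, $\PP(|X_d|\le2\varepsilon)$ is $O(\varepsilon^2)$ for $d\ge5$ and $O(\varepsilon^2\log n)$ for $d=4$. For $d=3$, the map $y\mapsto1+e(y_1)+e(y_2)$ vanishes on $\T^2$ only at $\pm(1/3,-1/3)$, and its differential is invertible there. So the probability is again $O(\varepsilon^2)$. This proves the first bound in \eqref{goal}.

\subsection{A variance inequality}

\begin{lemma}\label{var}
Let $V$ be uniform on $\Z_n^3$, let $\Kc\subset\Z_n\setminus\{0\}$, and let $\Mc\subset\{\m\in\Z^3:0<|\m|<n\}$. Let $c_k(\m)$ be complex numbers which vanish unless $k\in\Kc$ and $\m\in\Mc$. Put
\[
Y=\sum_{k,\m}c_k(\m)e(k\m\cdot V/n),\qquad B_a=\max_k\Big(\sum_{\p\in\Z^3}|c_k(a\p)|^2\Big)^{1/2},\qquad c(\m)=\max_k|c_k(\m)| .
\]
Then $\E Y=0$ and
\[
\E|Y|^2\le2|\Kc|\Big(\sum_{a\ge1}B_a\Big)^2+|\Kc|\sum_{\m\times\m'\in n\Z^3\setminus\{0\}}c(\m)c(\m').
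\]
\end{lemma}

\begin{proof}
No vector $k\m$ is zero modulo $n$, so $\E Y=0$. By orthogonality, $\E|Y|^2$ is at most the sum of $|c_k(\m)c_{k'}(\m')|$ over $k\m\equiv k'\m'\pmod n$. This congruence forces $\m\times\m'\in n\Z^3$, and it determines $k'$ from $k,\m,\m'$. The pairs with $\m\times\m'\ne0$ give the second term.

If $\m\times\m'=0$, write $\m=a\p$ and $\m'=\pm b\p$, with $\p$ primitive and $1\le a,b<n$. Then $k'=\pm kab^{-1}$ does not depend on $\p$. For fixed $k,a,b$ and sign, the Cauchy--Schwarz inequality bounds the sum over $\p$ by $B_aB_b$.
\end{proof}

For $d\ge4$ we shall construct a random variable $N\ge0$ which is positive only if $s_n\le50\varepsilon$, and then use
\begin{equation}\label{second}
\PP(N>0)\ge\frac{(\E N)^2}{\E N^2}=\frac1{1+\Var N/(\E N)^2}.
\end{equation}
Fix a smooth probability density $\varphi$ with compact support in $(0,1)$. For $0<u<1$ we regard $\varphi_u(y)=u^{-1}\varphi(y/u)$ as a function on $\T$. Its Fourier coefficients are $\widehat\varphi(um)$, and $\widehat\varphi$ decays faster than any power.

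\subsection{Existence of small eigenvalues}

\subsubsection{Case 1. $d=3$}
The vector $V=(U_2-U_1,U_3-U_1)$ is uniform on $\Z_n^2$. If the lattice $\Lambda=\Z V/n+\Z^2$ has a point within $\varepsilon$ of $y_*=(1/3,-1/3)$, then $s_n\le4\pi\varepsilon$.

By the transference theorem \cite[Chapter~XI]{Ca}, the covering radius of a planar lattice times the length of its shortest non-zero dual vector is bounded by an absolute constant. So if $\Lambda$ has no such point, there is $\m\in\Z^2$ with $0<|\m|\le C/\varepsilon$ and $\m\cdot V\equiv0\pmod n$. A union bound gives
\begin{equation}\label{three}
\PP(s_n\le4\pi\varepsilon)\ge1-C/(n\varepsilon^2).
\end{equation}

Now suppose $n\varepsilon^2<1$. By M\"obius inversion, there are at least $c(n\varepsilon)^2$ primitive vectors $\p\in\Z^2$ with $|\p|\le n\varepsilon$ and $\p\equiv(-n,n)\pmod3$. For each of them, $ny_*+\p/3$ is an integer vector congruent to $3^{-1}\p$ modulo $n$. Thus $y_*+\p/(3n)\in\Lambda$ whenever $V$ is a non-zero multiple of $\p$ modulo $n$. This event has probability $(n-1)/n^2$. Two distinct such vectors satisfy $0<|\det(\p,\p')|<n$, so the events are disjoint. Hence $\PP(s_n\le4\pi\varepsilon)\ge cn\varepsilon^2$. Together with \eqref{three} and monotonicity in $\varepsilon$, this proves \eqref{goal}.

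\subsubsection{Case 2. $d=4$}
The vector $V=(U_2-U_1,\,U_3-U_1,\,U_1+U_4-U_2-U_3)$ is uniform on $\Z_n^3$. For $y=kV/n$ we have
\begin{equation}\label{factor}
e(-kU_1/n)\lambda_k=\big(1+e(y_1)\big)\big(1+e(y_2)\big)+e(y_1+y_2)\big(e(y_3)-1\big).
\end{equation}
The first term on the right is of order at most $\varepsilon$ on about $\log n$ rectangles of area $\varepsilon$ with different shapes. This is the source of the logarithm. Let $L=\lfloor\frac1{100}\log_2n\rfloor$ and
\[
F(y)=\frac1L\sum_{l=1}^L\varphi_{2^l\sqrt\varepsilon}\big(y_1-\tfrac12\big)\,\varphi_{2^{-l}\sqrt\varepsilon}\big(y_2-\tfrac12\big)\,\varphi_\varepsilon(y_3),\qquad N=\sum_{k\ne0}F(kV/n).
\]
The widths $2^{\pm l}\sqrt\varepsilon$ lie in $[n^{-0.27},n^{-0.23}]$. By \eqref{factor}, $N>0$ implies $s_n\le(4\pi^2+2\pi)\varepsilon\le50\varepsilon$.

Expand $F$ in its Fourier series. The terms with $m_1=m_2=0$ contribute $N_0=\sum_{k\ne0}\varphi_\varepsilon(kV_3/n)$. This equals $0$ if $V_3=0$. Otherwise it equals $n+O(1/n)$, by Poisson summation. So $\E N_0\sim n$ and $\Var N_0=O(n)$. By the decay of $\widehat\varphi$, we have $N=N_0+Y+O(1/n)$, where $Y$ is as in Lemma~\ref{var} with $\Kc=\Z_n\setminus\{0\}$ and $c_k=\widehat F$ on
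\[
\Mc=\big\{\m:\ (m_1,m_2)\ne(0,0),\ |m_1|,|m_2|\le n^{0.3},\ |m_3|\le n^{0.6}\big\}.
\]
For $\m,\m'\in\Mc$ the entries of $\m\times\m'$ are at most $2n^{0.9}<n$ in modulus. Hence the last sum in Lemma~\ref{var} is empty.

We have $B_a=0$ for $a>n^{0.3}$. For $a\le n^{0.3}$, expand $|\widehat F(a\p)|^2$ as a double sum over $l,l'$. Use the bounds $|\widehat\varphi|\le1$ and $\sum_{p\ne0}|\widehat\varphi(up)|\le C/u$, keeping in each coordinate the factor with the larger width. Since $a\varepsilon\le1$ and $(p_1,p_2)\ne(0,0)$, we obtain
\[
B_a^2\le\frac C{L^2}\sum_{l,l'=1}^L\Big(\frac{2^{-|l-l'|}}{a^2\varepsilon}+\frac{n^{0.27}}a\Big)\frac1{a\varepsilon}\le\frac C{La^3\varepsilon^2}+\frac{Cn^{0.27}}{a^2\varepsilon}.
\]
As $\varepsilon\le n^{-0.48}$, it follows that
\[
\sum_aB_a\le CL^{-1/2}\varepsilon^{-1}+Cn^{0.135}\varepsilon^{-1/2}\log n\le C'L^{-1/2}\varepsilon^{-1}.
\]
Therefore $\E N\sim n$ and $\Var N\le Cn/(\varepsilon^2\log n)$. Now \eqref{second} gives \eqref{goal}.

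\subsubsection{Case 3. $d\ge5$}
We condition on all but three of the variables. The zero set of an eigenvalue is then a curve in $\T^3$. We use its curvature to make the series $\sum_aB_a$ converge. The following lemma is proved in the appendix.

\begin{lemma}\label{curve}
For each $w\in\C$ with $3/2\le|w|\le2$ there is a probability measure $\mu_w$ on the set $\{y\in\T^3:w+e(y_1)+e(y_2)+e(y_3)=0\}$ such that, with an absolute constant $C$,
\begin{enumerate}
\item[(a)] $|\widehat{\mu_w}(\m)|\le C|\m|^{-1/3}$ for $\m\ne0$, and $|\widehat{\mu_w}(0,0,m)|\le Cm^{-2}$ for $m\ne0$;
\item[(b)] $\sum_{p_3\in\Z}|\widehat{\mu_w}(a\p)|^2\le Ca^{-1/2}$ for all integers $a\ge1$ and all $(p_1,p_2)\in\Z^2\setminus\{0\}$.
\end{enumerate}
\end{lemma}

Let $U'=(U_4,\dots,U_d)$, $w_k=\sum_{\nu\ge4}e(kU_\nu/n)$ and $\Kc=\{k\ne0:3/2\le|w_k|\le2\}$. Since $d-3\ge2$, the open set $\{y\in\T^{d-3}:3/2<|\sum_\nu e(y_\nu)|<2\}$ is not empty. Its indicator therefore lies above a fixed real trigonometric polynomial $P$ with $\int P>0$. With probability $1-O(1/n)$, no non-zero frequency of $P$ is orthogonal to $U'$ modulo $n$. On this event $\E_kP(kU'/n)=\int P$, and so $|\Kc|\ge cn$.

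Condition on such a value of $U'$. Let $V=(U_1,U_2,U_3)$ and
\[
F_k=\mu_{w_k}*(\varphi_\varepsilon\otimes\varphi_\varepsilon\otimes\varphi_\varepsilon),\qquad N=\sum_{k\in\Kc}F_k(kV/n).
\]
If $N>0$, then $s_n\le6\pi\varepsilon$. Put $M=n^{0.01}/\varepsilon\le n^{0.53}$. Then $N=|\Kc|+Y+O(1/n)$, where $Y$ is as in Lemma~\ref{var} with $c_k=\widehat{F_k}$ on $\Mc=\{0<|\m|\le M\}$. By Lemma~\ref{curve},
\[
B_a^2\le Ca^{-4}+Ca^{-1/2}\sum_{\p'\in\Z^2\setminus\{0\}}(1+a\varepsilon|\p'|)^{-3}\le C'\varepsilon^{-2}a^{-5/2}.
\]
Hence $\sum_aB_a\le C/\varepsilon$.

It remains to treat the pairs $\m,\m'\in\Mc$ with $\m\times\m'=n\mathbf v$, where $\mathbf v\in\Z^3\setminus\{0\}$. They satisfy $|\m||\m'|\ge n$, so $c(\m)c(\m')\le Cn^{-1/3}$. Since $|\mathbf v|\le M^2/n\le n^{0.06}$, there are $O(n^{0.18})$ possible vectors $\mathbf v$.

Fix one of them, say with $v_3\ne0$. As $\m$ and $\m'$ are orthogonal to $\mathbf v$, they are determined by their first two coordinates. These satisfy $m_1m_2'-m_2m_1'=nv_3$. At least one of the two products is non-zero. Choosing the factors of the other product and using the divisor bound, we find $O(M^2n^{0.01})=O(\varepsilon^{-2}n^{0.03})$ solutions. So the last sum in Lemma~\ref{var} is $O(\varepsilon^{-2}n^{0.21-1/3})=O(\varepsilon^{-2})$.

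Conditionally on $U'$ we thus have $\E N\ge cn$ and $\Var N\le Cn\varepsilon^{-2}$. By \eqref{second},
\[
\PP(s_n\le6\pi\varepsilon)\ge\frac{1-O(1/n)}{1+C/(n\varepsilon^2)}\ge\frac1{1+C'/(n\varepsilon^2)}.
\]
This proves \eqref{goal} in the last case, and with it Theorem~\ref{thmC}.\qed

\appendix
\section{Proofs of Lemma~\ref{small} and Lemma~\ref{curve}}

\begin{proof}[Proof of Lemma~\ref{small}]
We use induction on the number of frequencies. If there is only one, then $|g|=\|g\|$ everywhere and the claim is clear. Otherwise let $k_*$ carry a largest coefficient, and let $k$ be another frequency. Put $G=\{j:|g(j)|\le\eta\|g\|\}$ and $\mu=|G|/n$. We may assume $\mu^2m>4$, since otherwise $\mu\le2m^{-1/2}$.

The density of $G\cap(G-h)$ has average $\mu^2$ over $h$. So it is at least $\mu^2/2$ for a proportion at least $\mu^2/2$ of all $h$. By \eqref{basic}, one of these $h$ satisfies $\langle(k_*-k)h\rangle\ge\mu^2/8$. The function
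\[
g_1(j)=g(j+h)-\omega^{kh}g(j)
\]
has lost the frequency $k$, and $\|g_1\|\ge\mu^2\|g\|/2$. On $G\cap(G-h)$ we have $|g_1|\le2\eta\|g\|\le4\eta\mu^{-2}\|g_1\|$. The induction hypothesis gives
\[
\mu^2/2\le C(4\eta\mu^{-2}+1/m)^c\le C(4\mu^{-2})^c(\eta+1/m)^c .
\]
Hence $\mu\le C'(\eta+1/m)^{c/(2+2c)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{curve}]
We use van der Corput's lemma \cite[Chapter~VIII, \S1]{St}: if $f$ is real and smooth, $\nu\ge2$, and $|f^{(\nu)}|\ge\Lambda$ on an interval $J$, then
\[
\Big|\int_Je(f(s))\chi(s)\,ds\Big|\le C_\nu\Lambda^{-1/\nu}\big(\|\chi\|_\infty+\|\chi'\|_1\big).
\]
A translation by $(\theta,\theta,\theta)$ rotates the sum $e(y_1)+e(y_2)+e(y_3)$ and preserves the moduli of Fourier coefficients. So we may assume $w=-u$ with $u\in[3/2,2]$. For $s$ near $0$ write
\[
u-e(s)=2\cos(2\pi\alpha(s))\,e(\beta(s)),\qquad0<\alpha(s)<1/4,\quad\beta(0)=0 .
\]
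The functions $\alpha$ and $\beta$ are smooth in $(u,s)$, with $\alpha$ even and $\beta$ odd in $s$. The curve $\Gamma(s)=(\beta(s)+\alpha(s),\,\beta(s)-\alpha(s),\,s)$ lies in the required set. With $R(s)=|u-e(s)|^2$ we have
\[
4\cos^2(2\pi\alpha)=R,\qquad\beta'=\frac12-\frac{u^2-1}{2R},\qquad R'(0)=0,\qquad R''(0)>0 .
\]
Therefore $\alpha''(0)\ne0$ and $\beta'''(0)\ne0$, while $\alpha'''(0)=\beta''(0)=0$ by parity.

For $\p'=(p_1,p_2)\ne0$ put $g=g_{\p'}=p_1\Gamma_1+p_2\Gamma_2$. Then $g''(0)=(p_1-p_2)\alpha''(0)$ and $g'''(0)=(p_1+p_2)\beta'''(0)$. By compactness there are $c>0$ and an interval $J\subset(-1/4,1/4)$ around $0$, independent of $u$ and $\p'$, such that
\begin{equation}\label{alt}
|g''|\ge c|\p'|\text{ on }J\qquad\text{or}\qquad|g'''|\ge c|\p'|\text{ on }J .
\end{equation}
The first three derivatives of $g$ are $O(|\p'|)$ on $J$. Let $\chi$ be a smooth probability density supported in $J$, and let $\mu_w$ be the image of $\chi(s)\,ds$ under $\Gamma$.

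The second bound in (a) holds because $\chi$ is smooth. If $|m_3|\ge C_1|(m_1,m_2)|$ for a large constant $C_1$, one integration by parts gives $|\widehat{\mu_w}(\m)|\le C/|\m|$. Otherwise \eqref{alt} and van der Corput's lemma give $|\widehat{\mu_w}(\m)|\le C|\m|^{-1/3}$. This proves (a).

For (b) put $H(s)=\chi(s)e(-ag(s))$, so that $\widehat{\mu_w}(a\p)=\widehat H(ap_3)$. Poisson summation gives
\[
\sum_{p_3\in\Z}|\widehat H(ap_3)|^2=\frac1a\sum_{|j|\le a}\int_\R H(s+j/a)\overline{H(s)}\,ds .
\]
The integral with $j=0$ is $O(1)$. For $j\ne0$ the phase is, up to sign, $f(s)=a(g(s+j/a)-g(s))$ on $J\cap(J-j/a)$. Under the first alternative in \eqref{alt} we have $|f'|\ge c|j||\p'|$ and $|f''|\le C|j||\p'|$, and we integrate by parts. Under the second we have $|f''|\ge c|j||\p'|$, and we apply van der Corput's lemma. In both cases the integral is $O(|j|^{-1/2})$. Summing over $j$ proves (b).
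\end{proof}

\end{document}
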